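\documentclass[12pt, oneside, leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,scale={0.7,0.8}]{geometry}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\setenumerate{label={(\arabic*)},nolistsep}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eqst}{=_{\textup{st}}}

\begin{document}
\baselineskip=16pt
\title{A characterization of the exponential distribution by the moment
estimator of gamma shape for samples of size two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a gamma sample of size two, adding an independent exponential variable
$Y$ of the same scale to one observation does not change the distribution
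of the moment estimator of the shape. Nowak asked whether this
characterizes the exponential distribution. For positive $Y$ and a fixed
scale, we show that one value of the shape never suffices and any two
values do. The distributions of the estimator at shapes $\alpha<\beta$
determine the law of every positive $Y$ if and only if
$\beta-\alpha\leq4$, and three shapes always determine it. For
$\beta-\alpha>4$ we find a sharp tail condition for uniqueness.
\end{abstract}

\section{Introduction and preliminaries}

The gamma distribution, with density
$$
f(x;\alpha,\lambda)=\frac{x^{\alpha-1}e^{-x/\lambda}}
{\Gamma(\alpha)\lambda^\alpha},\qquad x>0,
$$
is a standard model for positive data such as lifetimes and precipitation
totals. Its shape is often estimated by the moment estimator
$\hat\alpha=\bar X^2/S^2$, where $S^2=n^{-1}\sum(X_i-\bar X)^2$.
We use the same scale for all shapes and take it to be $\lambda=1$.

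Our subject is a sample of size two in which one observation has been
perturbed. Let $X_1$, $X_2$ and $Y$ be independent, with $X_1$ and $X_2$
gamma of shape $\alpha$, and put
$$
V_\alpha(Y)=\frac{(X_1+Y)^2+X_2^2}{(X_1+Y+X_2)^2}.
$$
This equals $(1+1/\hat\alpha)/2$, where $\hat\alpha$ is computed from
$X_1+Y$ and $X_2$. We write $\eqst$ for equality in distribution. A set of
shapes \emph{determines} a positive random variable $Y$ if every positive
$Y'$ with $V_\alpha(Y')\eqst V_\alpha(Y)$ for all $\alpha$ in the set has
the same law as $Y$.

The starting point is the following result of Nowak
\cite[Corollary 1]{nowak}.

\begin{thm}\label{t:nowak}
If $Y$ has the standard exponential distribution $Ex(1)$, then for every
$\alpha>0$
\begin{equation}\label{e:main}
V_\alpha(Y)\eqst V_\alpha(0).
\end{equation}
\end{thm}

Problem 1 of \cite{nowak} asks whether \eqref{e:main} characterizes the
exponential distribution. We solve this problem and show how far the
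characterization extends to other laws.
\begin{enumerate}
\item No single shape determines $Ex(1)$ (Theorem \ref{t:one}), but any two
distinct shapes do (Corollary \ref{c:char}).
\item Shapes $\alpha<\beta$ determine every positive random variable if and
only if $\beta-\alpha\leq4$. Any three distinct shapes determine every
positive random variable (Theorem \ref{t:all}).
\item If $\beta-\alpha>4$, these two shapes determine the exponential law
with mean $m$ if and only if $m\cos(2\pi/(\beta-\alpha))\leq1$
(Corollary \ref{c:mean}). This is a case of a general tail condition
(Theorem \ref{t:tail}).
\end{enumerate}
The statements about several shapes follow from Theorem \ref{t:kernel}. It
gives an explicit basis of the signed perturbations that are invisible at
both $\alpha$ and $\beta$. They form a space of dimension
$\lceil(\beta-\alpha)/4\rceil$.

We know of no published answer to Nowak's problem. The closest classical
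results concern quotients. The law of the quotient of two independent,
identically distributed variables does not characterize the gamma
distribution (see Laha \cite{laha}), while the joint law of two quotients
with a common denominator does (Kotlarski \cite{kotlarski}). The difficulty
here is different. The law of $(X_1+Y)/X_2$ at one shape would identify
$Y$, but $\hat\alpha$ does not distinguish this quotient from its
reciprocal. Our tools are Mellin transforms and the beta--gamma algebra,
for which see Dufresne \cite{dufresne}, and the standard correspondence
between asymptotic expansions and poles of Mellin transforms \cite{fgd}.

\medskip

We begin by making the problem linear. Let $\K_\alpha$ be the space of
finite real signed measures $\mu$ on $[0,\infty)$ such that
$\int P(V_\alpha(y)\in\cdot\,)\,\mu(dy)=0$. For nonnegative $Y$ and $Y'$
with laws $P_Y$ and $P_{Y'}$,
$$
V_\alpha(Y')\eqst V_\alpha(Y)\quad\textrm{iff}\quad
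P_{Y'}-P_Y\in\K_\alpha .
$$
Every element of $\K_\alpha$ has total mass zero. Theorem \ref{t:nowak}
says that $\sigma_0=\delta_0-Ex(1)$ belongs to every $\K_\alpha$, where
$\delta_0$ is the unit mass at zero.

With a finite signed measure $\mu$ on $[0,\infty)$ we associate the
functions
$$
L(t)=\int e^{-ty}\mu(dy),\qquad \phi(v)=L\Big(\frac{v}{1-v}\Big).
$$
We call $\phi$ the \emph{symbol} of $\mu$. It is bounded and analytic in
the disc $D=\{|v-\frac12|<\frac12\}$, which is the image of $\Re t>0$ under
$v=t/(1+t)$. It is continuous on $[0,1]$, with $\phi(0)=\mu([0,\infty))$
and $\phi(1)=\mu(\{0\})$. The symbol of $\sigma_0$ is $v$. A \emph{lens} is
the image in $D$ of a sector $\{t\neq0:|\arg t|\leq\theta\}$ with
$0<\theta<\pi/2$. If $v$ lies in a lens, so does $xv$ for $0<x\leq1$.

For $a>0$, $g\in C[0,1]$ and $0<\Re z<a$ define
\begin{align*}
A_ag(v)&=a\int_0^1g(xv)(1-x)^{a-1}dx,\\
B_ag(z)&=\frac{\Gamma(a)}{\Gamma(z)\Gamma(a-z)}
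\int_0^1v^{z-1}(1-v)^{a-z-1}g(v)\,dv .
\end{align*}
Equivalently,
\begin{equation}\label{e:mellin}
B_ag(z)=\frac{\Gamma(a)}{\Gamma(z)\Gamma(a-z)}
\int_0^\infty t^{z-1}(1+t)^{-a}g\Big(\frac{t}{1+t}\Big)dt .
\end{equation}
With $(a)_k=a(a+1)\cdots(a+k-1)$ we have
\begin{equation}\label{e:monom}
A_av^k=\frac{k!}{(a+1)_k}v^k,\qquad B_av^k=\frac{(z)_k}{(a)_k}.
\end{equation}
Both operators are injective. For $B_a$ this is uniqueness of the Mellin
transform. For $A_a$ it is uniqueness in Abel's equation, since
$v^aA_ag(v)=a\int_0^v(v-x)^{a-1}g(x)\,dx$. Call $g$ \emph{symmetric} if
$g(v)=g(1-v)$. By injectivity,
\begin{equation}\label{e:sym}
g\textrm{ is symmetric}\quad\textrm{iff}\quad
B_ag(z)=B_ag(a-z)\ \textrm{ for }0<\Re z<a .
\end{equation}

\begin{lem}\label{l:crit}
A measure $\mu$ with symbol $\phi$ belongs to $\K_\alpha$ if and only if
$B_\alpha\phi$ extends to an odd analytic function on $|\Re z|<\alpha$.
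If $\phi\in C^1[0,1]$, this holds if and only if $\phi(0)=0$ and
$A_\alpha\phi'$ is symmetric.
\end{lem}

\begin{proof}
Put $M=B_\alpha\phi$. Since
$(1+t)^{-\alpha}L(t)=\int Ee^{-t(X_1+y)}\mu(dy)$, formula \eqref{e:mellin}
and Fubini's theorem give
\begin{equation}\label{e:M}
M(z)=\frac{\Gamma(\alpha)}{\Gamma(\alpha-z)}\int E(X_1+y)^{-z}\mu(dy).
\end{equation}
The right side is continuous on $0\leq\Re z<\alpha$. Now $V_\alpha(y)$ is a
one-to-one function of $|U_y|$, where $U_y=\log(X_2/(X_1+y))$. Hence
$\mu\in\K_\alpha$ if and only if
$$
\int E\cos(\tau U_y)\,\mu(dy)=
\frac{|\Gamma(\alpha+i\tau)|^2}{2\Gamma(\alpha)^2}
\big(M(i\tau)+M(-i\tau)\big)
$$
vanishes for all real $\tau$. The first assertion follows from Morera's
theorem.

For $\phi\in C^1[0,1]$ and $0<\Re z<\min(\alpha,1)$ we have
$$
M(z)=\phi(0)+\frac z\alpha\,(B_2A_\alpha\phi')(1+z).
$$
Indeed, this holds for polynomials by \eqref{e:monom}, and both sides are
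continuous functionals on $C^1[0,1]$. The right side is analytic on
$|\Re z|<1$. By \eqref{e:sym} it is odd exactly when $\phi(0)=0$ and
$A_\alpha\phi'$ is symmetric.
\end{proof}

This criterion already settles the problem for one shape.

\begin{thm}\label{t:one}
For every $\alpha>0$ and every integer $k\geq1$ there is a positive,
non-exponential $Y$ which satisfies \eqref{e:main} and has the same first
$k$ moments as $Ex(1)$.
\end{thm}

\begin{proof}
By \eqref{e:monom}, for any real $a,b$ there is a unique polynomial $\phi$
with $\phi(0)=0$ and
$$
A_\alpha\phi'(v)=a\,v^k(1-v)^k+b\,v^{k+1}(1-v)^{k+1}.
$$
Choose $(a,b)\neq(0,0)$ so that $\phi(1)=0$. Then $\phi$ has odd degree
$l\geq3$ and is divisible by $v^{k+1}$. It is a linear combination of the
functions $(1-v)^j$, $1\leq j\leq l$, which are the symbols of the gamma
laws of shape $j$. So $\phi$ is the symbol of $\mu(dy)=Q(y)e^{-y}dy$, where
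$Q$ is a polynomial of even degree $l-1\geq2$. After a change of sign, $Q$
is bounded below.

By Lemma \ref{l:crit}, $\mu\in\K_\alpha$. Its moments of orders
$0,\dots,k$ vanish, because $L(t)=O(t^{k+1})$. Therefore
$(1+\varepsilon Q(y))e^{-y}$ is a density with the required properties for
small $\varepsilon>0$.
\end{proof}

\begin{rem}
For $\alpha=1$ a simple solution of \eqref{e:main} has density
$\frac12(y-2)^2e^{-y}$. Its difference from $Ex(1)$ has symbol
$\phi=v^2(1-v)$, and $A_1\phi'=v(1-v)$.
\end{rem}

We turn to two shapes. From now on $0<\alpha<\beta$ and
$\Delta=\beta-\alpha$. The first step is to show that the two conditions
together force the symbol to be continuously differentiable, so that no
moment assumptions are needed.

Call a function \emph{moderate} in an open vertical strip if it is analytic
there and, for every $\eta>\pi/2$, is $O(e^{\eta|\Im z|})$ on each closed
substrip of finite width. Suppose that $g$ is analytic in $D$ and is
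$O(|v|^s|1-v|^{s'})$ on every lens, with $s,s'\geq0$. Then
\begin{equation}\label{e:moderate}
B_ag\textrm{ is moderate in }-s<\Re z<a+s'.
\end{equation}
To see this, rotate the path in \eqref{e:mellin} to the ray
$\arg t=\theta\operatorname{sgn}(\Im z)$, where $0<\theta<\pi/2$. The
integral is then $O(e^{-\theta|\Im z|})$. By Stirling's formula, the factor
in front of it is at most $e^{\pi|\Im z|}$ times a polynomial in $|\Im z|$.

\begin{lem}\label{l:reg}
If $\mu\in\K_\alpha\cap\K_\beta$ has symbol $\phi$, then $\phi'$ extends
continuously to the closure of every lens.
\end{lem}

\begin{proof}
Let $p\in[0,\infty]$ be the supremum of those $s\geq0$ for which some
polynomial $Q$ satisfies $\phi(v)-Q(v)=O(|v|^s)$ as $v\to0$ in every lens.
Define $q$ in the same way at $v=1$. We claim that $\mu\in\K_\alpha$
implies
\begin{equation}\label{e:pq}
p=\alpha+q .
\end{equation}

If the exponents $s$ and $s'$ are admissible at $0$ and $1$ respectively,
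Hermite interpolation gives one polynomial $Q$ with
$\phi-Q=O(|v|^s|1-v|^{s'})$ on every lens. As $B_\alpha Q$ is a polynomial,
\eqref{e:moderate} shows that $M=B_\alpha\phi$ is moderate in
$-p<\Re z<\alpha+q$. By Lemma \ref{l:crit} it is odd, so it is moderate in
$|\Re z|<R$, where $R=\max(p,\alpha+q)$. When $p=0$, the bound needed near
the imaginary axis comes from \eqref{e:M}, which gives
$|M(z)|\leq C/|\Gamma(\alpha-z)|$ for $0\leq\Re z\leq\alpha/2$.

Consequently $\Gamma(z)\Gamma(\alpha-z)M(z)=O(e^{-\theta|\Im z|})$ as
$|\Im z|\to\infty$, for every $\theta<\pi/2$, locally uniformly in
$\Re z\in(-R,R)$. Mellin inversion and analytic continuation in $t$ give
$$
(1+t)^{-\alpha}L(t)=\frac{1}{2\pi i\,\Gamma(\alpha)}
\int_{\Re z=\alpha/2}\Gamma(z)\Gamma(\alpha-z)M(z)t^{-z}dz,
\qquad \Re t>0 .
$$
The only possible poles in $|\Re z|<R$ are simple ones at $-k$ and
$\alpha+k$, for $k=0,1,\dots$. Move the line to $\Re z=-s$, where
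$s\in(0,R)$ is not an integer. This shows that $(1+t)^{-\alpha}L(t)$ is a
polynomial in $t$ plus $O(|t|^s)$ in each sector
$|\arg t|\leq\theta<\pi/2$. Hence $p\geq R$. Next move the line to
$\Re z=\alpha+s$, where $s\in(0,R-\alpha)$ is not an integer. This shows
that $t^\alpha(1+t)^{-\alpha}L(t)$ is a polynomial in $1/t$ plus
$O(|t|^{-s})$ in the same sectors. Hence $q\geq R-\alpha$, which is also
trivially true if $R=\alpha$. This proves \eqref{e:pq}.

The same argument gives $p=\beta+q$, and so $p=q=\infty$. In particular
$\phi(v)=a_0+a_1v+O(|v|^2)$ as $v\to0$ in every lens. Cauchy's estimate on a
disc about $v$ of radius $c|v|$, contained in a larger lens, gives
$\phi'(v)=a_1+O(|v|)$. The point $v=1$ is treated in the same way.
\end{proof}

Next we express both conditions through one function. For
$\phi\in C^1[0,1]$ put
$$
N\phi(z)=(B_{\beta+1}A_\alpha\phi')(z),\qquad 0<\Re z<\beta+1 .
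$$
Then also
\begin{equation}\label{e:swap}
N\phi(z)=(B_{\alpha+1}A_\beta\phi')(z),\qquad 0<\Re z<\alpha+1 .
\end{equation}
Indeed, for $\phi'=v^k$ both expressions equal
$k!(z)_k/((\alpha+1)_k(\beta+1)_k)$, and polynomials are dense in $C[0,1]$.
For real $z$ this is the familiar exchange of parameters in a product of
two independent beta variables.

By Lemma \ref{l:crit}, \eqref{e:sym} and \eqref{e:swap}, a measure with
symbol $\phi\in C^1[0,1]$ belongs to $\K_\alpha\cap\K_\beta$ if and only if
\begin{equation}\label{e:two}
\phi(0)=0,\qquad N\phi(\beta+1-z)=N\phi(z),\qquad
N\phi(\alpha+1-z)=N\phi(z),
\end{equation}
where the last two identities hold in $0<\Re z<\beta+1$ and
$0<\Re z<\alpha+1$ respectively. The two reflections compose to a
translation by $\Delta$. We therefore look for functions that $N$ maps to
exponentials.

For $|\vartheta|\leq\pi/2$ put
$$
\phi_\vartheta(v)=v\;{}_2F_1\big(\alpha+1,\beta+1;2;(1-e^{i\vartheta})v\big),
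\qquad L_\vartheta(t)=\phi_\vartheta\Big(\frac{t}{1+t}\Big).
$$
We use the principal branch of the Gauss hypergeometric function. It is
analytic in $\mathbb C\setminus[1,\infty)$, and as $x\to1$ in this domain
\begin{equation}\label{e:gauss}
(1-x)^{\alpha+\beta}\,{}_2F_1(\alpha+1,\beta+1;2;x)\longrightarrow
\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha+1)\Gamma(\beta+1)};
\end{equation}
see \cite[\S\S15.4(ii), 15.8]{nist}.

\begin{lem}\label{l:special}
For $|\vartheta|\leq\pi/2$ we have $N\phi_\vartheta(z)=e^{-i\vartheta z}$.
If $\vartheta\neq0$ and $\alpha+\beta>1$, the following also hold.
\begin{enumerate}
\item $L_\vartheta$ is analytic at every point of $\Re t\geq-\cos\vartheta$
except $t_\vartheta=-e^{-i\vartheta}$. As $t\to t_\vartheta$ in this
half-plane, $|L_\vartheta(t)|\sim c|t-t_\vartheta|^{-\alpha-\beta}$ with
$c>0$.
\item If $|\vartheta|<\pi/2$, then $L_\vartheta$ is the Laplace transform
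of a complex measure consisting of a multiple of $\delta_0$ and a density
$h$ with
$$
|h(y)|\leq C(1+y)^{\alpha+\beta-1}e^{-y\cos\vartheta}.
$$
\end{enumerate}
\end{lem}

\begin{proof}
Write $u=1-e^{i\vartheta}$. For small $\vartheta$, \eqref{e:monom} gives
$$
\phi_\vartheta'(v)=\sum_{k\geq0}\frac{(\alpha+1)_k(\beta+1)_k}{(k!)^2}(uv)^k,
\qquad
N\phi_\vartheta(z)=\sum_{k\geq0}\frac{(z)_k}{k!}u^k=e^{-i\vartheta z}.
$$
The segment $[0,u]$ avoids $[1,\infty)$ whenever $|\vartheta|<\pi$. So
$N\phi_\vartheta(z)$ is real analytic in $\vartheta$ there, and the
identity persists.

(1) The argument $ut/(1+t)$ lies in $[1,\infty]$ exactly when $t=-1/\xi$
with $\xi$ on the chord from $1$ to $e^{i\vartheta}$. These points form an
arc, outside which $L_\vartheta$ is analytic on the Riemann sphere. The arc
lies in $|t|\leq\sqrt2$. For $\xi\neq e^{i\vartheta}$ on the chord,
$$
\Re(1/\xi)=\Re\xi/|\xi|^2\geq\Re\xi>\cos\vartheta .
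$$
Thus the arc meets $\Re t\geq-\cos\vartheta$ only at $t_\vartheta$. The
asymptotic formula follows from \eqref{e:gauss}.

(2) Define
$$
h(y)=\frac1{2\pi i}\oint_{|\zeta|=2}e^{\zeta y}L_\vartheta(\zeta)\,d\zeta .
$$
By Cauchy's formula,
$L_\vartheta(t)=L_\vartheta(\infty)+\int_0^\infty e^{-ty}h(y)\,dy$ for
$t>2$. The function $h$ is bounded on $[0,1]$. For $y\geq1$ replace the
circle by the boundary of
$\{|\zeta|\leq2,\ \Re\zeta\leq1/y-\cos\vartheta\}$, which still surrounds
the arc. On this contour $|e^{\zeta y}|\leq e^{1-y\cos\vartheta}$ and
$|L_\vartheta(\zeta)|\leq C|\zeta-t_\vartheta|^{-\alpha-\beta}$, with $C$
independent of $y$. Therefore
$$
|h(y)|e^{y\cos\vartheta}\leq
C'\Big(1+\int_{\mathbb R}(y^{-2}+s^2)^{-(\alpha+\beta)/2}ds\Big)
\leq C''y^{\alpha+\beta-1}.
$$
The Laplace representation now extends to $t\geq0$ by analyticity.
\end{proof}

Let $\vartheta_j=2\pi j/\Delta$. For integers $0\leq j\leq\Delta/4$ define
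$$
\psi_j=\tfrac12\big(e^{i\vartheta_j(\beta+1)/2}\phi_{\vartheta_j}
+e^{-i\vartheta_j(\beta+1)/2}\phi_{-\vartheta_j}\big).
$$
These functions are real and smooth on $[0,1]$, vanish at zero, and satisfy
\begin{equation}\label{e:cos}
N\psi_j(z)=\cos\big(\vartheta_j(z-\tfrac{\beta+1}2)\big).
\end{equation}
The function $\psi_0(v)=v$ is the symbol of $\sigma_0$. Indices $j\geq1$
occur only if $\Delta\geq4$, and then $\alpha+\beta>1$. So for
$1\leq j<\Delta/4$, Lemma \ref{l:special}(2) shows that $\psi_j$ is the
symbol of a finite real signed measure, which we call $\sigma_j$.

We shall use Lemma \ref{l:special}(1) in the following form. Let
$L(t)=\sum_{j=0}^Jc_j\psi_j(t/(1+t))$, where $1\leq J\leq\Delta/4$ and
$c_J\neq0$. Then
\begin{equation}\label{e:sing}
\begin{gathered}
L\textrm{ is analytic at all points of }\Re t\geq-\cos\vartheta_J
\textrm{ except }-e^{\pm i\vartheta_J},\\
|L(-e^{\pm i\vartheta_J}+\varepsilon)|\sim c\,\varepsilon^{-\alpha-\beta}
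\quad\textrm{as }\varepsilon\downarrow0,\quad\textrm{with }c>0 .
\end{gathered}
\end{equation}
No cancellation can occur, because exactly one of the functions
$L_{\pm\vartheta_j}$, $j\leq J$, is singular at each of these two points.

\begin{thm}\label{t:kernel}
For $0<\alpha<\beta$, the measures $\sigma_j$ with
$0\leq j<(\beta-\alpha)/4$ form a basis of $\K_\alpha\cap\K_\beta$. In
particular,
$$
\dim(\K_\alpha\cap\K_\beta)=\Big\lceil\frac{\beta-\alpha}{4}\Big\rceil .
$$
\end{thm}

\begin{proof}
By \eqref{e:cos}, the $\psi_j$ are linearly independent and satisfy
\eqref{e:two}. It remains to show that the $\sigma_j$ span the space.

Let $\mu\in\K_\alpha\cap\K_\beta$ have symbol $\phi$. By Lemma \ref{l:reg},
$\phi\in C^1[0,1]$, and $A_\alpha\phi'$ is analytic in $D$ and bounded on
every lens. By \eqref{e:moderate}, $F=N\phi$ is moderate in
$0<\Re z<\beta+1$. From \eqref{e:two},
$$
F(z+\Delta)=F(\alpha+1-z)=F(z),\qquad 0<\Re z<\alpha+1 .
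$$
Since $\beta+1>\Delta$, the function $F$ extends to an entire function of
period $\Delta$ which is $O(e^{\eta|\Im z|})$ for every $\eta>\pi/2$. For
$j\in\mathbb Z$, its Fourier coefficient
$$
\frac1\Delta\int_{i\tau}^{i\tau+\Delta}F(z)e^{-i\vartheta_jz}dz
$$
does not depend on the real number $\tau$, and it is
$O(e^{\eta|\tau|+\vartheta_j\tau})$. So it vanishes when
$|\vartheta_j|>\pi/2$, that is, when $|j|>\Delta/4$.

The function $F$ is real on the real axis and even about $(\beta+1)/2$.
Hence it is a real linear combination of the functions \eqref{e:cos}.
Injectivity of $A_\alpha$ and $B_{\beta+1}$, together with $\phi(0)=0$,
gives
$$
\phi=\sum_{0\leq j\leq\Delta/4}c_j\psi_j .
$$
Suppose that $J=\Delta/4$ is an integer and $c_J\neq0$. Then \eqref{e:sing}
gives $|L(i+\varepsilon)|\to\infty$ as $\varepsilon\downarrow0$. This is
impossible, since the Laplace transform of a finite measure is bounded on
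$\Re t>0$. Thus only indices $j<\Delta/4$ occur.
\end{proof}

We now return to probability measures. The leading singularities in
\eqref{e:sing} are not real, so a perturbation of this kind can preserve
positivity only if the original law has a heavy enough tail. We use
Landau's theorem: if the Laplace transform of a positive measure on
$[0,\infty)$ has a finite abscissa of convergence, then that real point is
a singularity of the transform \cite[Chapter II, \S5]{widder}.

\begin{thm}\label{t:tail}
Let $\beta-\alpha>4$ and $r=\cos(2\pi/(\beta-\alpha))$.
\begin{enumerate}
\item Suppose that $Y\geq0$ and
\begin{equation}\label{e:tail}
Ee^{(r-\varepsilon)Y}=o(\varepsilon^{-\alpha-\beta})
\quad\textrm{as }\varepsilon\downarrow0 .
\end{equation}
If $Y'\geq0$ and $P_{Y'}-P_Y\in\K_\alpha\cap\K_\beta$, then $P_{Y'}-P_Y$ is
a multiple of $\sigma_0$. In particular, if $Y$ is positive, the shapes
$\alpha,\beta$ determine it.
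\item Suppose that a positive $Y$ has a density which is at least
$c(1+y)^{\alpha+\beta-1}e^{-ry}$ for all $y>0$, with $c>0$. Then the shapes
$\alpha,\beta$ do not determine $Y$. In particular, $o$ cannot be replaced
by $O$ in \eqref{e:tail}.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Otherwise Theorem \ref{t:kernel} gives
$P_{Y'}-P_Y=\sum_{j=0}^Jc_j\sigma_j$ with $1\leq J<\Delta/4$ and
$c_J\neq0$. Let $L$ be the Laplace transform of this difference, and put
$\kappa=\cos\vartheta_J\in(0,r]$. By \eqref{e:sing} and \eqref{e:tail}, the
function $Ee^{-tY'}=Ee^{-tY}+L(t)$ continues analytically to
$\Re t>-\kappa$. By Landau's theorem its defining integral converges there.
For $t=-e^{i\vartheta_J}+\varepsilon$ we obtain
$$
|L(t)|\leq Ee^{(\kappa-\varepsilon)Y'}+Ee^{(\kappa-\varepsilon)Y}
\leq L(\varepsilon-\kappa)+2Ee^{(r-\varepsilon)Y}.
$$
As $L$ is analytic at $-\kappa$, the right side is
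$o(\varepsilon^{-\alpha-\beta})$. This contradicts \eqref{e:sing}. If $Y$
and $Y'$ are positive, the multiple of $\sigma_0$ must be zero, because
$\sigma_0(\{0\})=1$.

(2) The measure $\nu=\sigma_1-\sigma_1(\{0\})\sigma_0$ is a nonzero element
of $\K_\alpha\cap\K_\beta$, and it has total mass zero. By Lemma
\ref{l:special}(2), it has a density bounded in modulus by
$C(1+y)^{\alpha+\beta-1}e^{-ry}$. So for small $\varepsilon>0$,
$P_Y+\varepsilon\nu$ is a different probability law on $(0,\infty)$ which
gives the same distributions of $V_\alpha$ and $V_\beta$. Finally, the
density proportional to $(1+y)^{\alpha+\beta-1}e^{-ry}$ satisfies
\eqref{e:tail} with $O$ in place of $o$.
\end{proof}

We can now complete the solution of Nowak's problem. No assumption on $Y$
is needed, not even on its sign.

\begin{cor}\label{c:char}
A real random variable $Y$ satisfies \eqref{e:main} for two distinct shapes
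if and only if $P_Y=w\delta_0+(1-w)Ex(1)$ for some $w\in[0,1]$. Hence any
two distinct shapes determine $Ex(1)$.
\end{cor}

\begin{proof}
These mixtures satisfy \eqref{e:main} by Theorem \ref{t:nowak}. Conversely,
let \eqref{e:main} hold at the shapes $\alpha<\beta$. If $P(Y<0)>0$, then
$X_1+Y<0$ with positive probability, and on this event $V_\alpha(Y)>1$
almost surely. Since $V_\alpha(0)\leq1$, we must have $Y\geq0$. Thus
$P_Y-\delta_0\in\K_\alpha\cap\K_\beta$.

This difference is a multiple of $\sigma_0$. For $\Delta\leq4$ this follows
from Theorem \ref{t:kernel}. For $\Delta>4$ it follows from Theorem
\ref{t:tail}(1), because the constant $0$ satisfies \eqref{e:tail}. As
$P_Y$ is a probability measure, it has the stated form.
\end{proof}

\begin{cor}\label{c:mean}
For $\beta-\alpha>4$, the shapes $\alpha,\beta$ determine the exponential
law with mean $m$ if and only if $m\cos(2\pi/(\beta-\alpha))\leq1$.
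\end{cor}

\begin{proof}
If $mr\leq1$, then $Ee^{(r-\varepsilon)Y}=O(1/\varepsilon)$, and
\eqref{e:tail} holds since $\alpha+\beta>1$. If $mr>1$, the density
$e^{-y/m}/m$ satisfies the assumption of Theorem \ref{t:tail}(2).
\end{proof}

\begin{rem}
For example, the shapes $1$ and $7$ determine an exponential law exactly
when its mean is at most $2$. For every $m>1$, two sufficiently distant
shapes fail to determine the exponential law with mean $m$. So the law
$Ex(1)$ of Theorem \ref{t:nowak} has the largest mean among the exponential
laws determined by every pair of distinct shapes.
\end{rem}

It remains to say which sets of shapes determine all positive variables. By
Theorem \ref{t:one}, a single shape never does.

\begin{thm}\label{t:all}
Two shapes $\alpha<\beta$ determine every positive random variable if and
only if $\beta-\alpha\leq4$. Any three distinct shapes determine every
positive random variable.
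\end{thm}

\begin{proof}
If $\Delta\leq4$, Theorem \ref{t:kernel} gives
$\K_\alpha\cap\K_\beta=\mathbb R\sigma_0$. The only element of this space
without an atom at zero is the zero measure, so every positive variable is
determined. If $\Delta>4$, Theorem \ref{t:tail}(2) gives a counterexample.

Now let $\alpha<\beta<\gamma$, and suppose that
$\mu\in\K_\alpha\cap\K_\beta\cap\K_\gamma$ is not a multiple of $\sigma_0$.
Apply Theorem \ref{t:kernel} and \eqref{e:sing} to its Laplace transform
$L$, first for the pair $(\alpha,\beta)$ and then for $(\alpha,\gamma)$.
The largest right half-plane to which $L$ continues analytically depends
only on $\mu$, and so do the singular points on its boundary. At such a
point $t_0$, the quantity $|L(t_0+\varepsilon)|$ would have both the exact
order $\varepsilon^{-\alpha-\beta}$ and the exact order
$\varepsilon^{-\alpha-\gamma}$. This is impossible. Hence
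$\K_\alpha\cap\K_\beta\cap\K_\gamma=\mathbb R\sigma_0$, and we conclude as
before.
\end{proof}

\end{document}
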